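\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the Second Moment Bound for Pure Spherical Bipartite Models with $p,q\ge 56$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kivimae proved that in the pure spherical $(p,q)$-spin model with $p,q\ge 97$, the first two moments of the number of low-lying critical points match at exponential scale. We give a short proof, which covers $p,q\ge 56$, any fixed proportion $0<\gamma<1$ of the two species, and every energy above the lowest zero of the annealed complexity. The proof compares the two Kac--Rice integrals directly at finite $N$, without computing any limiting spectral measure.
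\end{abstract}

\section{Introduction}

Bipartite spin glasses are among the simplest mean-field models with a non-convex covariance. We study the pure spherical model of Auffinger and Chen \cite{AC}. Fix integers $p,q\ge2$ and $0<\gamma<1$, and write $N=N_1+N_2$ with $N_1,N_2\ge 2$ and $|N_1-\gamma N|=O(1)$. The Hamiltonian is
\[
H_N(\sigma,\tau)=\sqrt{\frac{N}{N_1^pN_2^q}}\;\langle G,\sigma^{\otimes p}\otimes\tau^{\otimes q}\rangle,
\]
where $\sigma\in\R^{N_1}$ and $\tau\in\R^{N_2}$ range over the spheres of radii $\sqrt{N_1}$ and $\sqrt{N_2}$, and the tensor $G$ has independent standard Gaussian entries. For $B\subseteq\R$, let $\Crit_N(B)$ be the number of critical points at which $H_N\in NB$.

The first moment was found by McKenna \cite[Lemma 2.4 and Theorem 2.5]{McK}. In the form recorded in \cite[Section 1]{Kiv}, the result is that
\begin{equation}\label{eq:mckenna}
\lim_{N\to\infty}\frac1N\log\E[\Crit_N((-\infty,E))]=\sup_{s<E}\Sigma_{p,q,\gamma}(s),
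\end{equation}
where $\Sigma_{p,q,\gamma}$ is continuous, is positive somewhere, and tends to $-\infty$ at $\pm\infty$. Let $-E_{p,q,\gamma;0}$ be its lowest zero. Kivimae \cite[Theorem 1.1]{Kiv} proved \eqref{eq:limit} below for $p,q\ge97$ and $E\in(-E_{p,q,\gamma;0},-E_{p,q,\gamma;\infty})$, where $-E_{p,q,\gamma;\infty}$ is the threshold energy for local minima. Our main result contains that theorem.

\begin{theorem}\label{thm:main}
Let $p,q\ge 56$ and $0<\gamma<1$. There is a constant $C$ such that, for all sufficiently large $N$ and all $E\in\R$,
\begin{equation}\label{eq:finite}
\E[\Crit_N((-\infty,E))^2]\le e^{CN^{7/8}}\big(1+\E[\Crit_N((-\infty,E))]\big)^2.
\end{equation}
Consequently, for every $E>-E_{p,q,\gamma;0}$,
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\frac1N\log\frac{\E[\Crit_N((-\infty,E))^2]}{\E[\Crit_N((-\infty,E))]^2}=0.
\end{equation}
\end{theorem}

The proof of \eqref{eq:finite} does not use \eqref{eq:mckenna}, which serves only to identify the energies at which the first moment is not exponentially small. As in \cite{Kiv}, the ground state energy follows.

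\begin{corollary}\label{cor:gs}
For $p,q\ge56$ and $0<\gamma<1$, almost surely $N^{-1}\min H_N\to-E_{p,q,\gamma;0}$.
\end{corollary}

For a single species, the first moment was computed by Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC}. The second moment was computed by Subag \cite{Sub}, with a refinement by Subag and Zeitouni \cite{SZ}. Kivimae's proof extends the method of \cite{Sub}, and it is the only earlier proof of \eqref{eq:limit} for bipartite models that we know. The ground state energy of pure multi-species models can now also be obtained from the free energy, by combining the work of Subag \cite{TAP} with that of Chen and Mourrat \cite{CM}. That route does not estimate the second moment of the number of critical points.

The argument in \cite{Kiv} determines the conditional law of the Hessian given two critical points, passes to the limit using the matrix Dyson equation and Varadhan's lemma, and then maximizes an explicit function of two overlaps and two energies. We also start from the two-point Kac--Rice formula, but replace these steps by three observations.
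\begin{enumerate}
\item The regularized logarithm of the Hessian determinant is a Lipschitz function of $G$, and conditioning at two points fixes only $O(N)$ coordinates of $G$. So the conditioning is negligible, whatever its exact form.
\item The determinant is a polynomial in the energy, so its regularized value is bounded by an average of nearby unregularized values. That average is already part of the first moment.
\item The two overlaps $r,t$ need only be tracked through the correlation $r^pt^q$. Conditioning on a single linear combination of the gradients reduces the optimization to an elementary inequality in this one variable.
\end{enumerate}

Several ingredients come from \cite{Kiv}: the rescaling of the Hessian, its regularization by $i\eps$ combined with Gaussian concentration, the energy threshold $\sqrt{2L}$ below, the passage to the sum and difference of the two energies, and the use of a small Hessian eigenvalue to offset the singularity at nearby points. Concentration methods for random determinants are developed in \cite{BBM}, and a comparison of spectra before and after conditioning appears in \cite[Section 5]{HS}. The polynomial inequality we use is a classical one of Bernstein type.

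Section \ref{sec:outline} states three lemmas and a proposition, and deduces Theorem \ref{thm:main} and Corollary \ref{cor:gs}. The lemmas are proved in Section \ref{sec:lemmas} and the proposition in Section \ref{sec:det}.

\subsection{Notation}

From now on $p,q\ge56$. Constants $c,C>0$ may change from line to line, and depend only on $p,q,\gamma$ and $\sup_N|N_1-\gamma N|$. We set
\[
n=N-2,\qquad \delta=N^{-1/8},\qquad \eps=\delta^3,\qquad L=\gamma\log(p-1)+(1-\gamma)\log(q-1),
\]
and take $N$ so large that $\delta\le1/4$. Note that $L\ge\log55>4$. The quantities $\sqrt N/\eps$ and $1/(\delta\eps^2)$ both equal $N\delta=N^{7/8}$. Powers of $N$ will be absorbed into $e^{CN\delta}$.

Let $\M\subset\R^{N_1}\times\R^{N_2}$ be the product of the two unit spheres, and define on it
\[
h(\sigma,\tau)=N^{-1/2}H_N(\sqrt{N_1}\sigma,\sqrt{N_2}\tau)=\langle G,\sigma^{\otimes p}\otimes\tau^{\otimes q}\rangle .
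\]
Its covariance is $\langle\sigma,\sigma'\rangle^p\langle\tau,\tau'\rangle^q$. The group $O(N_1)\times O(N_2)$ acts orthogonally on $G$ and preserves the law of $h$. We write $\nabla$ and $\nabla^2$ for the Riemannian gradient and Hessian. The operator $\Lambda$ multiplies tangent vectors to the first sphere by $p$ and those to the second by $q$. The Euclidean norm is $|\cdot|$ and the Hilbert--Schmidt norm is $\|\cdot\|_{HS}$.

We use two standard results. The first is the Kac--Rice formula \cite[Theorems 6.2 and 6.4, Proposition 6.5]{AW}. Let $Z$ be a smooth Gaussian field on a Riemannian manifold, with $\nabla Z(a)$ non-degenerate at every point $a$. Let $U$ be a continuous $\R^k$-valued field, jointly Gaussian with $Z$, and let $B\subseteq\R^k$ be open. Then
\begin{multline}\label{eq:KR}
\E\,\#\{a:\nabla Z(a)=0,\ U(a)\in B\}\\
=\int \varphi_{\nabla Z(a)}(0)\,\E\big[|\det\nabla^2Z(a)|\,\one_B(U(a))\,\big|\,\nabla Z(a)=0\big]\,da,
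\end{multline}
where $\varphi_{\nabla Z(a)}$ is the density of $\nabla Z(a)$. The second is Gaussian concentration \cite[Theorem 5.5]{BLM}: if $F$ is a $K$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
\E\, e^{s(F-\E F)}\le e^{s^2K^2/2}\qquad(s\in\R).
\end{equation}

\section{Outline of the Proof of Theorem \ref{thm:main} and Auxiliary Results}\label{sec:outline}

We first describe the field at one point $x$, which by symmetry we may take to be $(e_1,e_1)$. Let $\partial_i$ denote the Euclidean derivatives in the $n$ coordinate directions tangent to $\M$. Homogeneity gives $\nabla^2h(x)=(\partial_i\partial_jh(x))-h(x)\Lambda$. Hence
\[
M_x:=N^{-1/2}\Lambda^{-1/2}\nabla^2h(x)\Lambda^{-1/2}=W_x-N^{-1/2}h(x)I,
\]
where $W_x=N^{-1/2}\Lambda^{-1/2}(\partial_i\partial_jh(x))\Lambda^{-1/2}$. The variables $h(x)$, $\partial_ih(x)$ and $\partial_i\partial_jh(x)$, $i\le j$, are multiples of the coefficients of distinct monomials in $h$, so they are independent. Their variances are $1$, $\Lambda_{ii}$, and at most $(1+\one_{i=j})\Lambda_{ii}\Lambda_{jj}$. Regarding $W_x=W_x(G)$ as a linear function of the tensor, we get
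\begin{equation}\label{eq:W}
\E\|W_x\|_{HS}^2\le n,\qquad \|W_x(g)\|_{HS}^2\le \frac2N|g|^2\quad\text{for every tensor }g,
\end{equation}
the second bound by Bessel's inequality. For open $B$, formula \eqref{eq:KR} gives
\begin{equation}\label{eq:first}
\E[\Crit_N(B)]=c_N\sqrt{\frac N{2\pi}}\int_Be^{-Nv^2/2}\,\E|\det(W_x-vI)|\,dv,
\end{equation}
where $c_N=\vol(\M)(N/2\pi)^{n/2}(\det\Lambda)^{1/2}$.

For $u\in\R$ define
\begin{gather*}
f_{x,u}(g)=\log|\det(W_x(g)-(u+i\eps)I)|,\qquad \Omega_N(u)=\frac1N\E f_{x,u}(G),\\
\Sigma_N(u)=\frac1N\log c_N+\Omega_N(u)-\frac{u^2}2 .
\end{gather*}
The functions $\Omega_N$ and $\Sigma_N$ do not depend on $x$, and they are even because $-G$ has the law of $G$. Fix $E\in\R$ and put
\[
S=\frac1N\log\big(1+\E[\Crit_N((-\infty,E))]\big),\qquad O=(-\infty,E)\cup(-E,\infty).
\]
Our first lemma bounds $\Sigma_N$ by the first moment, with some room to spare.

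\begin{lemma}\label{lem:one}
For all $u\in O$ and $\kappa\in[0,1/4]$,
\[
\Sigma_N(u)+\frac\kappa2(u^2-2L)+\delta u^2\le S+C\delta .
\]
\end{lemma}

Next we consider two points. Parametrize a flat torus in $\M$ by
\[
x(\theta,\phi)=(e_1\cos\theta+e_2\sin\theta,\ e_1\cos\phi+e_2\sin\phi).
\]
Along it we use the parallel orthonormal frame formed by $\partial_\theta$, $\partial_\phi$ and the vectors $e_3,e_4,\dots$ of each factor. For $z=(\theta,\phi)\in[0,\pi/2]^2$, let $x=x(0)$ and $y=x(z)$, and set
\begin{gather*}
r=\cos\theta,\qquad t=\cos\phi,\qquad \rho=r^pt^q,\qquad \kappa=\frac{\rho}{1+3\rho}\in[0,1/4],\\
X=\Lambda^{-1/2}\nabla h(x),\qquad Y=\Lambda^{-1/2}\nabla h(y).
\end{gather*}

\begin{lemma}\label{lem:density}
The vector $(X,Y)$ is non-degenerate for every $z\in[0,\pi/2]^2\setminus\{0\}$. For $z\in(0,\pi/2)^2$,
\[
J(z):=(2\pi)^n\varphi_{(X,Y)}(0)\sin^{N_1-2}\theta\,\sin^{N_2-2}\phi\le C|z|^{-2}e^{-2N\kappa L}.
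\]
\end{lemma}

Write $\E_z$ for expectation conditional on $X=Y=0$. Each entry of $X$ and $Y$, as well as $h(x)$ and $h(y)$, is the inner product of $G$ with a fixed tensor. Let $V_0$ be the span of the tensors representing $X$ and $Y$. Let $V_1$ be the span of $V_0$ and the two tensors representing $h(x)$ and $h(y)$. Under $\E_z$ we have
\[
G=\xi+G',
\]
where $\xi$ and $G'$ are independent standard Gaussian vectors in $V_1\cap V_0^\perp$ and $V_1^\perp$ respectively. The first of these spaces has dimension at most $2$. The energies $u=N^{-1/2}h(x)$ and $v=N^{-1/2}h(y)$ are linear functions of $\xi$ alone.

\begin{lemma}\label{lem:variance}
For $z\in(0,\pi/2)^2$, under $\E_z$ we have $N(u^2+v^2)\le|\xi|^2/(1-\kappa)$.
\end{lemma}

\begin{proposition}\label{prop:det}
For $z\in(0,\pi/2)^2$,
\[
\E_z\big[|\det M_x\det M_y|\,\big|\,\xi\big]\le|z|\exp\big(N\Omega_N(u)+N\Omega_N(v)+3|\xi|/\eps+CN\delta\big).
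\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We bound the second moment of the larger count $\Crit_N(O)$. Since $-h$ has the law of $h$, we have $\E[\Crit_N(O)]\le2e^{NS}$.

Changing the sign of $\sigma$ or $\tau$ changes $h$ by at most a sign, and $O$ is symmetric. The pairs of the form $((\sigma,\tau),(\pm\sigma,\pm\tau))$ therefore contribute $4\,\Crit_N(O)$ to $\Crit_N(O)^2$. By a rotation and such sign changes, any other pair can be moved to $(x(0),x(z))$ with $z\in[0,\pi/2]^2\setminus\{0\}$. By Lemma \ref{lem:density}, we may thus apply \eqref{eq:KR} to the field $h(x)+h(y)$ on the open set of these other pairs. The two angles between independent uniform points of $\M$ have density at most $CN\sin^{N_1-2}\theta\sin^{N_2-2}\phi$ on $[0,\pi]^2$. We obtain
\begin{equation}\label{eq:second}
\E[\Crit_N(O)^2]\le8e^{NS}+CN\int_{(0,\pi/2)^2}J(z)\,c_N^2\,\E_z\big[|\det M_x\det M_y|\,\one_{u,v\in O}\big]\,dz .
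\end{equation}

When $u,v\in O$, Lemmas \ref{lem:one} and \ref{lem:variance} give
\begin{align*}
c_N^2e^{N\Omega_N(u)+N\Omega_N(v)}
&\le\exp\Big(2NS+2N\kappa L+CN\delta+\tfrac12(1-\kappa-2\delta)N(u^2+v^2)\Big)\\
&\le\exp\Big(2NS+2N\kappa L+CN\delta+(\tfrac12-\delta)|\xi|^2\Big).
\end{align*}
The factor $e^{2N\kappa L}$ is cancelled by the bound on $J(z)$. Together with Proposition \ref{prop:det}, this shows that the integrand in \eqref{eq:second} is at most
\[
|z|^{-1}e^{2NS+CN\delta}\;\E_z\exp\big((\tfrac12-\delta)|\xi|^2+3|\xi|/\eps\big).
\]
Now $3|\xi|/\eps\le\frac\delta2|\xi|^2+\frac92N\delta$, and $\E_z\, e^{(1-\delta)|\xi|^2/2}\le\delta^{-1}$ because $\xi$ has dimension at most $2$. As $|z|^{-1}$ is integrable on the square, we conclude that $\E[\Crit_N(O)^2]\le e^{2NS+CN\delta}$. This proves \eqref{eq:finite}.

If $E>-E_{p,q,\gamma;0}$, then \eqref{eq:mckenna} gives $\E[\Crit_N((-\infty,E))]\ge e^{-o(N)}$. The ratio in \eqref{eq:limit} is then at most $e^{o(N)}$ by \eqref{eq:finite}, and it is at least $1$ by Jensen's inequality.
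\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gs}]
The variable $m_N=N^{-1}\min H_N$ is an $N^{-1/2}$-Lipschitz function of $G$. By \eqref{eq:conc}, $\P(|m_N-\E m_N|>\eta)\le2e^{-N\eta^2/2}$ for $\eta>0$. For $E<-E_{p,q,\gamma;0}$, Markov's inequality and \eqref{eq:mckenna} give $\P(m_N<E)\to0$. For $E>-E_{p,q,\gamma;0}$, the Cauchy--Schwarz inequality and \eqref{eq:limit} give $\P(m_N<E)\ge e^{-o(N)}$. Hence $\E m_N\to-E_{p,q,\gamma;0}$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{Proof of Lemmas \ref{lem:one}, \ref{lem:density} and \ref{lem:variance}}\label{sec:lemmas}

We begin with the polynomial inequality. If $P$ has degree at most $n$ and $\zeta=1+i\delta^2$, then
\begin{equation}\label{eq:poly}
|P(\zeta)|\le(n+1)^2e^{3n\delta}\cdot\frac12\int_{-1}^1|P(s)|\,ds .
\end{equation}
Indeed, Laplace's formula for the Legendre polynomials \cite[Section 4.8]{Sze},
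\[
P_k(s)=\frac1\pi\int_0^\pi\big(s+\sqrt{s^2-1}\cos\alpha\big)^k\,d\alpha,
\]
shows that $|P_k|\le1$ on $[-1,1]$ and that $|P_k(\zeta)|\le(|\zeta|+|\zeta^2-1|^{1/2})^k\le(1+3\delta)^k$. Inserting these bounds in the expansion $P=\sum_{k\le n}\frac{2k+1}2\big(\int_{-1}^1PP_k\big)P_k$ gives \eqref{eq:poly}.

\begin{proof}[Proof of Lemma \ref{lem:one}]
Suppose first that $u^2\le2L$. It is then enough to show that $\Sigma_N(u)\le S+C\delta$, and by evenness we may assume $u<E$. The affine map taking $[-1,1]$ to $[u-2\delta,u]$ takes $\zeta$ to $u+i\eps$. Jensen's inequality and \eqref{eq:poly}, applied to the characteristic polynomial of $W_x$, therefore give
\[
e^{N\Omega_N(u)}\le\E|\det(W_x-(u+i\eps)I)|\le\frac{N^2e^{3N\delta}}{2\delta}\int_{u-2\delta}^u\E|\det(W_x-vI)|\,dv .
\]
The interval of integration lies in $(-\infty,E)$, and $|v^2-u^2|\le C\delta$ on it. Comparison with \eqref{eq:first} yields $e^{N\Sigma_N(u)}\le e^{NS+CN\delta}$.

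Now suppose that $u^2\ge2L$. Since $\E W_x=0$, concavity of the logarithm and \eqref{eq:W} give
\[
\Omega_N(u)\le\frac n{2N}\log\Big(\frac1n\E\|W_x-uI\|_{HS}^2+\eps^2\Big)\le\frac12\log(1+u^2)+\eps^2 .
\]
By Stirling's formula,
\[
\frac2N\log c_N=1+\gamma\log\frac p\gamma+(1-\gamma)\log\frac q{1-\gamma}+O\Big(\frac{\log N}N\Big)\le L+1.8+C\delta,
\]
where we used $1+\log2+\log\frac{56}{55}<1.8$. As $\kappa\le1/4$, the left side in the lemma is at most
\[
\frac12\big(L+1.8+\log(1+u^2)-u^2\big)+\frac18(u^2-2L)+\delta u^2+C\delta .
\]
The derivative of this expression with respect to $u^2$ is at most $\frac1{18}-\frac38+\frac14<0$ for $u^2\ge2L>8$. Its value at $u^2=2L$ is at most $\frac12(1.8+\log(1+2L)-L)+C\delta$. Finally $1.8+\log(1+2L)\le L$ for $L\ge4$, since $\log9<2.2$ and $L-\log(1+2L)$ is increasing there. The claim follows because $S\ge0$.
\end{proof}

For the other two lemmas, let $z\in(0,\pi/2)^2$ and $w=(\sqrt p\tan\theta,\sqrt q\tan\phi)^T$. Let $X',Y'\in\R^2$ be the components of $X,Y$ tangent to the torus. Each of $X,Y$ is a standard Gaussian vector, and differentiating the covariance of $h$ gives
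\begin{gather}
\E[XY^T]=R\oplus r^{p-1}t^qI_{N_1-2}\oplus r^pt^{q-1}I_{N_2-2},\qquad R=\rho\big(\diag(r^{-2},t^{-2})-ww^T\big),\label{eq:cov1}\\
\E[h(y)X']=-\E[h(x)Y']=\rho w.\label{eq:cov2}
\end{gather}
Here $R=\E[X'Y'^T]$ is minus the Hessian of $\rho=\cos^p\theta\cos^q\phi$, multiplied on both sides by $\diag(p,q)^{-1/2}$. From $\log r^{-2}\le\tan^2\theta\le r^{-2}\log r^{-2}$ and the same bounds for $\phi$, we also have
\begin{equation}\label{eq:w}
2(1-\rho)\le2\log(1/\rho)\le|w|^2\le2(rt)^{-2}\log(1/\rho).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:density}]
Since $(rt)^2\ge\rho^{1/4}$, \eqref{eq:w} gives $\rho|w|^2\le2\rho^{3/4}\log(1/\rho)\le\frac8{3e}<1$. Also $\rho r^{-2}$ and $\rho t^{-2}$ are at most $rt$. So all eigenvalues of the symmetric matrix $\E[XY^T]$ lie in $[-\frac8{3e},rt]$. By continuity this holds on the closed square, which proves non-degeneracy for $z\ne0$. It also gives
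\[
\det(I-R^2)\ge c(1-rt)^2\ge c|z|^4 .
\]
By \eqref{eq:cov1},
\[
J(z)=\det(I-R^2)^{-1/2}A_1^{-(N_1-2)/2}A_2^{-(N_2-2)/2},
\]
where
\[
A_1=\frac{1-r^{2p-2}t^{2q}}{1-r^2},\qquad A_2=\frac{1-r^{2p}t^{2q-2}}{1-t^2}.
\]
It suffices to show that $A_1\ge(p-1)^{4\kappa}$, as the bound $A_2\ge(q-1)^{4\kappa}$ is symmetric. By the AM--GM inequality,
\[
A_1\ge1+\sum_{j=1}^{p-2}r^{2j}\ge1+(p-2)r^{p-1}\ge1+(p-2)\rho .
\]
With $m=p-1$, we are left to check that
\[
\psi(\rho):=\log(1+(m-1)\rho)-\frac{4\rho}{1+3\rho}\log m\ge0\qquad(0\le\rho\le1).
\]
The derivative $\psi'$ has the sign of the convex quadratic
\[
(m-1)(1+3\rho)^2-4(1+(m-1)\rho)\log m,
\]
which is negative at $\rho=1$ because $\log m>4$. The set where $\psi'<0$ is therefore an interval containing $1$, so $\psi$ first increases and then decreases. Since $\psi(0)=\psi(1)=0$, it is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:variance}]
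The vector $(h(x),h(y))=\sqrt N(u,v)$ is a linear image of $\xi$. So we must show that its covariance matrix under $\E_z$ has norm at most $1/(1-\kappa)$. A reflection in each sphere exchanges $x$ and $y$, so the two diagonal entries agree, and the eigenvalues are $\frac12\E_z(h(x)\pm h(y))^2$.

Gaussian conditioning can only reduce variances. With the minus sign the eigenvalue is thus at most $1-\rho\le 1$. For the plus sign, we condition only on $Z=\langle w,X'-Y'\rangle$. By \eqref{eq:cov2}, \eqref{eq:cov1} and \eqref{eq:w},
\begin{gather*}
\E[(h(x)+h(y))Z]=2\rho|w|^2,\\
\E Z^2=2w^T(I-R)w\le2(1-\rho)|w|^2+2\rho|w|^4\le(1+2\rho)|w|^4 .
\end{gather*}
Therefore
\[
\frac12\E_z(h(x)+h(y))^2\le1+\rho-\frac{2\rho^2}{1+2\rho}=\frac{1+3\rho}{1+2\rho}=\frac1{1-\kappa}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:det}}\label{sec:det}

We first extract the factor $|z|$. Let $F(s)\in\R^n$ be the vector of components of $\nabla h(x(sz))$ in our frame. Each component is the inner product of $G$ with a sum of at most $p+q$ tensor products of $p+q$ unit vectors. Each of these vectors is constant or rotates with angular speed at most $|z|$. Hence $|F''(s)|\le C\sqrt N|z|^2|G|$.

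Under $\E_z$ we have $F(0)=F(1)=0$, so Taylor's formula gives $|F'(0)|\le C\sqrt N|z|^2|G|$. Viewing $z$ as a tangent vector at $x$, we have $F'(0)=\nabla^2h(x)z$. It follows that $|M_x\Lambda^{1/2}z|\le C|z|^2|G|$, so $M_x$ has an eigenvalue of modulus at most $C|z||G|$. We use $|\lambda|\le\eps^{-1}|\lambda|\,|\lambda-i\eps|$ for this eigenvalue, and $|\lambda|\le|\lambda-i\eps|$ for all the other eigenvalues of $M_x$ and $M_y$. This gives
\begin{equation}\label{eq:three}
|\det M_x\det M_y|\le C\eps^{-1}|z|\cdot|G|\cdot e^{f_{x,u}(G)}\cdot e^{f_{y,v}(G)}.
\end{equation}

Now fix $\xi$, and with it $u$ and $v$. Write $\E'$ for expectation over $G'$. The function $\lambda\mapsto\log|\lambda-u-i\eps|$ is $\frac1{2\eps}$-Lipschitz. By the Hoffman--Wielandt inequality and \eqref{eq:W},
\[
|f_{x,u}(g)-f_{x,u}(g')|\le\frac{\sqrt n}{2\eps}\|W_x(g-g')\|_{HS}\le\frac{|g-g'|}{\eps}.
\]
Let $G''$ be an independent standard Gaussian vector in $V_1$. Then $G''+G'$ has the unconditioned law of $G$, and $\E|G''|\le\sqrt{\dim V_1}\le\sqrt{2N}$. The Lipschitz bound gives
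\[
\E'f_{x,u}(\xi+G')\le\E f_{x,u}(G''+G')+\frac{|\xi|+\E|G''|}\eps\le N\Omega_N(u)+\frac{|\xi|}\eps+\sqrt2N\delta .
\]
By \eqref{eq:conc} and $\eps^{-2}\le N\delta$,
\[
\big(\E'e^{3f_{x,u}(\xi+G')}\big)^{1/3}\le\exp\big(N\Omega_N(u)+|\xi|/\eps+CN\delta\big).
\]
The same bound holds with $(y,v)$ in place of $(x,u)$. Finally, $G'$ has dimension at most $N^{p+q}$, so
\[
\big(\E'|\xi+G'|^3\big)^{1/3}\le|\xi|+CN^{(p+q)/2}\le\exp(|\xi|/\eps+CN\delta).
\]
H\"older's inequality, applied to the three random factors in \eqref{eq:three}, proves the proposition.\qed

\end{document}
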